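\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\rr}{\mathbb{R}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Problem}[Theorem]{Problem}
\theoremstyle{remark}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}

\title{Controller Matching by a Sum of Squares:\\ A Short Proof of Inverse Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model Predictive Control (MPC) can be tuned to reproduce a given linear controller when the constraints allow it. This rests on a theorem of Zanon and Bemporad: every asymptotically stabilizing linear state feedback for a linear discrete-time system is optimal for some positive-definite quadratic stage cost, with state-input cross terms allowed. We give a simpler proof. The cost is one explicit sum of squares with no free parameter, so it is positive definite by inspection. Optimality follows by summing a weighted parallelogram law. The proof needs no Lyapunov equation, Schur complement, sufficiently large weight, or equivalence between regulator problems.
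\end{abstract}

\section{Introduction}\label{sec:intro}

Model Predictive Control (MPC) handles constraints by solving an optimal control problem at each sampling instant. Its behavior away from the constraints is set by the cost function, which can be hard to choose. If a satisfactory linear controller is available, one can look for a cost that makes this controller optimal. This is known as controller matching, and it is an instance of the inverse problem of the linear quadratic regulator (LQR) studied by Kalman~\cite{Kalman1964}.

Kreindler and Jameson~\cite{Kreindler1972} observed that any gain can be reproduced if cross terms are allowed: one penalizes the deviation of the input from the desired law. This cost was used for MPC in~\cite{Hartley2011}, but it is only positive semidefinite. In~\cite{DiCairano2010}, weights without cross terms were computed by convex optimization, and an input-output version of the problem was treated in~\cite{Tran2015}. Neither work guarantees an exact match for every stabilizing gain.

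Zanon and Bemporad~\cite[Theorem~4]{Zanon2022} proved that a positive-definite matching cost exists for every stabilizing gain. Their first proof solves a Lyapunov equation and uses the solution to make the zero gain optimal for the prestabilized system. It then chooses the input weight above a Schur-complement threshold, returns to the original system by an equivalence lemma from~\cite{Zanon2014}, and checks definiteness with a second Schur complement. Their second proof starts from the semidefinite deviation penalty and cites the theorem of~\cite{Zanon2014} that a stabilizing indefinite LQR has a positive-definite equivalent. Both proofs secure optimality first and then work to obtain definiteness.

In this paper we prove the same theorem starting from a cost that is visibly positive definite. The idea is to weight the successive closed-loop states by $1,2,3,\ldots$ in the value function. The Bellman equation then splits into one elementary identity per time step. The only outside fact used is that the powers of a stable matrix decay geometrically. The deviation variable comes from~\cite{Kreindler1972,Zanon2022}. Time-weighted quadratic functionals~\cite{MacFarlane1963} and verification of optimality by completing squares~\cite{Willems1971} are classical. Our contribution is the cost~\eqref{eq:cost} and its term-by-term verification, which we have not seen elsewhere.

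Section~\ref{sec:formulation} states the problem, and Section~\ref{sec:solution} contains the proof. Section~\ref{sec:mpc} records the consequence for MPC, and Section~\ref{sec:practice} gives a finite formula and an example. Section~\ref{sec:conclusions} concludes.

\section{Problem Formulation}\label{sec:formulation}

Let the state $x\in\rr^{n_x}$ and the input $u\in\rr^{n_u}$ determine the next state by
\begin{equation}\label{eq:system}
x_+=Ax+Bu .
\end{equation}
A gain $K$ is \emph{stabilizing} if all eigenvalues of $A-BK$ have modulus less than one. For a given $x_0$, the LQR problem is
\begin{equation}\label{eq:lqr}
\min_{u_0,u_1,\ldots}\ \sum_{k=0}^\infty \ell(x_k,u_k)
\quad\text{s.t.}\quad x_{k+1}=Ax_k+Bu_k ,
\end{equation}
with the quadratic stage cost
\begin{equation}\label{eq:stage}
\ell(x,u)=\begin{bmatrix}x\\u\end{bmatrix}^\top H\begin{bmatrix}x\\u\end{bmatrix},
\quad H=H^\top=\begin{bmatrix}Q&S^\top\\S&R\end{bmatrix}.
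\end{equation}
As in~\cite{Zanon2022}, the \emph{LQR solution} is the pair $(P,K)$, with $P$ symmetric and $K$ stabilizing, that satisfies the Discrete Algebraic Riccati Equation (DARE)
\begin{subequations}\label{eq:dare}
\begin{align}
P&=A^\top PA+Q-(S^\top+A^\top PB)K,\label{eq:dare-a}\\
(R+B^\top PB)K&=S+B^\top PA.\label{eq:dare-b}
\end{align}
\end{subequations}

\begin{Problem}[LQR controller matching~\cite{Zanon2022}]\label{prob:match}
For given $A$, $B$ and a stabilizing gain $\hat K$, find $H\succ0$ whose LQR solution has $K=\hat K$.
\end{Problem}

The existence of $\hat K$ makes $(A,B)$ stabilizable, and we assume nothing else about $A$ and $B$. Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm.

\section{Solution to the Inverse LQR Problem}\label{sec:solution}

We abbreviate
\[
F:=A-B\hat K,\qquad v:=u+\hat Kx,
\]
so that $x_+=Fx+Bv$. We use the following classical identity, which for $j=1$ is the parallelogram law.

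\begin{Lemma}\label{lem:par}
For all vectors $a,b$ and every real number $j$,
\begin{equation}\label{eq:par}
\|a-jb\|^2+j\|a+b\|^2=(j+1)\|a\|^2+j(j+1)\|b\|^2 .
\end{equation}
\end{Lemma}
\begin{proof}
On expanding the left side, the terms $\mp2j\,a^\top b$ cancel.
\end{proof}

\begin{Theorem}\label{thm:main}
For every system~\eqref{eq:system} and every stabilizing gain $\hat K$, the stage cost
\begin{equation}\label{eq:cost}
\ell(x,u):=\|x\|^2+\|v\|^2+\sum_{j=1}^\infty\big\|F^jx-jF^{j-1}Bv\big\|^2
\end{equation}
is a positive-definite quadratic form in $(x,u)$, and its LQR solution~\eqref{eq:dare} has $K=\hat K$.
\end{Theorem}

\begin{proof}
Define symmetric matrices $P\succeq I$ and $\Gamma\succeq I$ by
\begin{subequations}\label{eq:PG}
\begin{align}
x^\top Px&:=\sum_{j=1}^\infty j\,\|F^{j-1}x\|^2,\\
v^\top\Gamma v&:=\|v\|^2+\sum_{j=1}^\infty j(j+1)\|F^{j-1}Bv\|^2 .
\end{align}
\end{subequations}
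Since $\|F^j\|$ decays geometrically, the series in~\eqref{eq:cost} and~\eqref{eq:PG} converge to quadratic forms. The form $\ell$ is positive definite because $\ell\ge\|x\|^2+\|u+\hat Kx\|^2$.

In~\eqref{eq:par} take $a=F^jx$ and $b=F^{j-1}Bv$, so that $a+b=F^{j-1}x_+$. Summing over $j\ge1$ and adding $\|x\|^2+\|v\|^2$ to both sides gives
\begin{equation}\label{eq:bellman}
\ell(x,u)+x_+^\top Px_+=x^\top Px+v^\top\Gamma v .
\end{equation}
This is the DARE written with quadratic forms. Indeed, its $uu$, $ux$ and $xx$ blocks are
\begin{gather*}
R+B^\top PB=\Gamma,\qquad S+B^\top PA=\Gamma\hat K,\\
Q+A^\top PA=P+\hat K^\top\Gamma\hat K .
\end{gather*}
For $K=\hat K$, the first two equations give~\eqref{eq:dare-b} and the last two give~\eqref{eq:dare-a}. As $\hat K$ is stabilizing, $(P,\hat K)$ is the LQR solution.
\end{proof}

This solves Problem~\ref{prob:match} and proves~\cite[Theorem~4]{Zanon2022} in full. Two standard facts lie behind the term ``LQR solution'': it minimizes~\eqref{eq:lqr}, and it is unique. The next two remarks check them for our cost, so that no Riccati theory has to be taken on trust.

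\begin{Remark}[Optimality]
Along any trajectory of~\eqref{eq:system}, with $v_k=u_k+\hat Kx_k$, identity~\eqref{eq:bellman} telescopes to
\begin{equation}\label{eq:tele}
\sum_{k=0}^{N-1}\ell(x_k,u_k)+x_N^\top Px_N
=x_0^\top Px_0+\sum_{k=0}^{N-1}v_k^\top\Gamma v_k .
\end{equation}
Under $u_k=-\hat Kx_k$ we have $v_k=0$ and $x_N\to0$, so the total cost is $x_0^\top Px_0$. Any other input sequence of finite cost also has $x_N\to0$, because $\ell\ge\|x\|^2$. Its cost is therefore larger by $\sum_kv_k^\top\Gamma v_k>0$. Thus $u=-\hat Kx$ is the unique minimizer of~\eqref{eq:lqr} among all input sequences.
\end{Remark}

\begin{Remark}[Uniqueness]
Let $(P',K')$ also solve~\eqref{eq:dare}, with $P'$ symmetric and $K'$ stabilizing, and put $F'=A-BK'$. For $(P,\hat K)$ the DARE says $Q-S^\top\hat K=P-A^\top PF$ and $S-R\hat K=-B^\top PF$. Hence
\[
\begin{bmatrix}I\\-K'\end{bmatrix}^\top H\begin{bmatrix}I\\-\hat K\end{bmatrix}=P-(F')^\top PF .
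\]
Exchanging the two solutions and transposing shows that the left side also equals $P'-(F')^\top P'F$. So $\Delta=P-P'$ satisfies $\Delta=(F')^\top\Delta F$, and iterating gives $\Delta=0$. Then~\eqref{eq:dare-b} yields $\Gamma K'=\Gamma\hat K$, that is, $K'=\hat K$.
\end{Remark}

\begin{Remark}[Comparison with earlier proofs]
The proofs in~\cite{Zanon2022} can be shortened by taking~\eqref{eq:bellman} as the \emph{definition} of $\ell$, as the indirect formulation of that paper does. Two steps then remain. One must obtain $P$ with $P-F^\top PF\succ0$ from Lyapunov's theorem. One must also find $\Gamma$ large enough to dominate the cross term $-2v^\top B^\top PFx$, by a Schur complement or an equivalent argument.

Lemma~\ref{lem:par} replaces both steps. The vector $a=F^jx$ is the state after $j$ steps of the given controller, and $a+b$ is that state when the first input is perturbed by $v$. The former has weight $j+1$ in $x^\top Px$, and the latter has weight $j$ in $x_+^\top Px_+$. The difference leaves one spare $\|a\|^2$ at every step, which absorbs the cross term of that step into $\|a-jb\|^2$. The usual Lyapunov sum has constant weights, and these spare terms are absent.

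Setting $v=0$ in~\eqref{eq:bellman} shows that $P$ is a Lyapunov matrix for $F$, as it must be for any solution of Problem~\ref{prob:match}. Accordingly, \eqref{eq:cost} belongs to the family of costs in~\cite{Zanon2022}, with their $\bar Q$ equal to $\sum_{j\ge0}(F^j)^\top F^j$. Here this is a consequence of the proof and is not used in it.
\end{Remark}

\section{MPC Matching Problem}\label{sec:mpc}

Identity~\eqref{eq:tele} is the one used in~\cite[Lemma~9]{Zanon2022}, and the matching property of MPC follows from it as it does there.

\begin{Corollary}
Let $\hat K$ be stabilizing, and let $\ell$ and $P$ be given by~\eqref{eq:cost} and~\eqref{eq:PG}. Fix $x_0$ and $N\ge1$, and minimize $\sum_{k=0}^{N-1}\ell(x_k,u_k)+x_N^\top Px_N$ subject to~\eqref{eq:system} and any state and input constraints. If the trajectory generated by $u_k=-\hat Kx_k$ is feasible, it is the unique minimizer.
\end{Corollary}
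\begin{proof}
By~\eqref{eq:tele} the objective is at least $x_0^\top Px_0$, with equality exactly when all $v_k$ vanish.
\end{proof}

\section{Practical Implementation}\label{sec:practice}

\subsubsection*{A Finite Formula}
The series can be cut off without losing the exact match. Take $M\ge1$ with $(M+1)\|F^M\|^2<1$, which is possible by geometric decay. Stop the sums in~\eqref{eq:cost} and~\eqref{eq:PG} at $j=M$, and subtract $(M+1)\|F^Mx\|^2$ from $\ell$. The term $\|x\|^2$ strictly dominates the subtracted one for $x\neq0$, so the cost is still positive definite. Summing~\eqref{eq:par} over $1\le j\le M$ gives~\eqref{eq:bellman} for the new $\ell$, $P$ and $\Gamma$, so the LQR gain is still $\hat K$. Neither formula attempts to minimize the condition number of $H$, which is the purpose of the semidefinite programs in~\cite{Zanon2022}.

\begin{Example}[Scalar system]
Take $A=2$, $B=1$ and $\hat K=3/2$, the stabilizing gain in~\cite[Example~1]{Zanon2022}. Then $F=1/2$, and~\eqref{eq:cost} and~\eqref{eq:PG} give
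\[
\ell=\tfrac43x^2-\tfrac{16}9xv+\tfrac{107}{27}v^2,\qquad
P=\tfrac{16}9,\qquad \Gamma=\tfrac{155}{27}.
\]
Substituting $v=u+\frac32x$ gives $Q=\frac{91}{12}$, $S=\frac{91}{18}$ and $R=\frac{107}{27}$, with $QR-S^2=\frac{364}{81}>0$. Both parts of~\eqref{eq:dare} hold:
\[
\tfrac{16}9=\tfrac{64}9+\tfrac{91}{12}-\tfrac{155}{18}\cdot\tfrac32,
\qquad \tfrac{155}{27}\cdot\tfrac32=\tfrac{155}{18}.
\]
\end{Example}

\section{Conclusions}\label{sec:conclusions}

Every stabilizing linear state feedback for a linear discrete-time system is the LQR law of the sum of squares~\eqref{eq:cost}. This recovers the matching theorem of Zanon and Bemporad under its original hypotheses, with a proof that consists of summing one elementary identity.

\end{document}
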